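# Compositions of Barron functions as a strict hierarchy of generative models

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee, Ge, Ma, Risteski and Arora (2017) modelled deep generators as compositions of Barron functions. They asked whether two Barron functions express more distributions than one, and whether $k+1$ express more than $k$, even as functions. We answer both questions affirmatively. For every $k$ we construct a distribution on $\mathbb R^{k+2}$ that is generated from a univariate Gaussian by $k+1$ Barron functions with constants at most $2$. No $k$ Barron functions generate it, for any finite constants, any intermediate dimensions and any latent law with convex support. Once the latent law and a bound on the constants are fixed, the Wasserstein error is bounded away from zero, although our bound is extremely small. The proof starts from an observation made for CycleGAN: the solutions of a distribution matching problem are measure-preserving reparametrizations of one solution. We build a target whose depth survives all such reparametrizations.

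## 1 Introduction

Generative models produce samples by passing simple noise through a deep network, and it is natural to ask what each layer contributes. Barron (1993) described a class of functions that one hidden layer approximates at a dimension-free rate. We call $g:\mathbb R^m\to\mathbb R^p$ a *Barron function* with constant at most $C$, and write $\|g\|\le C$, if

$$
g(y)=c+Ty+\operatorname{Re}\int\big(e^{\mathrm i\omega\cdot y}-1\big)\,dP(\omega),\qquad \|T\|+\int|\omega|\,d|P|(\omega)\le C. \tag{1}
$$

Here $T$ is linear and $P$ is a $\mathbb C^p$-valued measure that is finite away from the origin. A map has *depth at most $k$* if on every bounded set it agrees with a composition

$$
G=g_k\circ\dots\circ g_1 \tag{2}
$$

of Barron functions. The intermediate dimensions are finite but arbitrary.

Lee et al. (2017) showed that a push-forward $G_*\mu$ of this form is approximated in Wasserstein distance by a network with $k$ hidden layers. They also found a composition of two Barron functions with polynomial constants whose own Barron constant is exponential in the dimension. They left two questions open:

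1. Is there an analogous separation for *distributions* (their Section 4)?
2. Is there a separation between compositions of $k$ and of $k+1$ Barron functions (their conclusion)?

We know of no later answer to either. The separations of Eldan and Shamir (2016), Telgarsky (2016) and Daniely (2017) count neurons, whereas a Barron function may use infinitely many. For infinite-width ReLU networks, E and Wojtowytsch (2022) and Parkinson et al. (2024) separate one hidden layer from two, for functions. For distributions, Bailey and Telgarsky (2018) count affine pieces, and Koehler et al. (2021) count the parameters of a flow. Dogariu and Bruna (2026) prove lower bounds for shallow approximation of the scores of a deep push-forward.

The extra difficulty for distributions is the one that Moriakov, Adler and Teuwen (2020) isolated for CycleGAN. The exact solutions of a matching problem form a principal homogeneous space under the automorphisms of a probability space, and this group is typically very large. A lower bound for one generator therefore says nothing about the others. The same distinction between computing and sampling is familiar in circuit complexity (Viola, 2012).

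Our aim is to settle both questions with one construction. In Proposition 2.1 we describe all generators of a distribution carried by a curve, and in Theorem 2.1 we state the hierarchy. Proposition 2.2 shows that, at a single scale, nested phase modulations cost one layer each under every parametrization. Proposition 2.3 shows that any composition has a scale at which this obstruction applies. Section 3 gives a contrasting example, in which an automorphism removes arbitrarily many layers. Appendix A compares conventions and proves a sampling lemma.

## 2 Theory

### 2.1 Generators of a curve as reparametrizations

Let $\gamma$ be the standard Gaussian measure on $\mathbb R$. Everything below holds equally for the uniform measure on $[-2,3]$. Coordinates are numbered from zero. Our first statement adapts Propositions 2.1 and 2.2 of Moriakov et al. (2020) to generators that need not be invertible.

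**Proposition 2.1 (Description of all generators).** *Let $F:\mathbb R\to\mathbb R^p$ be continuous with $F_0(x)=x$, and let $\nu=F_*\gamma$. Let $\mu$ be a Borel probability measure on $\mathbb R^m$. A continuous map $G$ satisfies $G_*\mu=\nu$ if and only if $\varphi=G_0$ satisfies $\varphi_*\mu=\gamma$ and $G=F\circ\varphi$ on the support of $\mu$.*

*Proof.* The measure $\nu$ is carried by the closed set $\{y:y=F(y_0)\}$ and its zeroth marginal is $\gamma$. If $G_*\mu=\nu$, then $\varphi_*\mu=\gamma$ and $G=F\circ\varphi$ almost everywhere. By continuity this equality holds on the support. Conversely, $(F\circ\varphi)_*\mu=F_*\gamma$. ∎

We therefore need an $F$ for which *every* $F\circ\varphi$ is deep. Given univariate functions $\psi_0,\dots,\psi_k$, define $f_\ell:\mathbb R^{\ell+1}\to\mathbb R^{\ell+2}$ by

$$
f_\ell(y_0,\dots,y_\ell)=\big(y_0,\ \psi_\ell(y_0),\ \psi_\ell(y_0+y_1),\ \dots,\ \psi_\ell(y_0+y_\ell)\big),
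$$

and put $F=f_k\circ\dots\circ f_0$. Explicitly,

$$
F(x)=\big(x,\psi_k(\tau_{k,0}),\dots,\psi_k(\tau_{k,k})\big), \tag{3}
$$

where $\tau_{\ell,0}=x$ and $\tau_{\ell,a}=x+\psi_{\ell-1}(\tau_{\ell-1,a-1})$ for $1\le a\le\ell$.

Each $\psi_\ell$ will be a sum of small, rapid oscillations. A reparametrization can straighten any one of the arguments $\tau_{\ell,a}$. However, the common term $x$ cancels in $\tau_{\ell,a}-\tau_{\ell,0}$, which exposes an oscillation of the previous level whatever $\varphi$ is.

**Theorem 2.1 (Strict hierarchy).** *For every $k\ge1$ there are $\psi_0,\dots,\psi_k$ such that $\|f_\ell\|\le2$ for all $\ell$ and the following hold. Put $\nu=F_*\gamma$, and let $\mu$ be any Borel probability measure with convex support in any $\mathbb R^m$.*

1. *Some coordinate of $F$ agrees on $[0,1]$ with no composition of $k$ Barron functions.*
2. *No map $G$ of depth at most $k$ satisfies $G_*\mu=\nu$.*
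3. *For every $C$ there is $w=w(k,\mu,C)>0$ such that $W_1(G_*\mu,\nu)\ge w$ for every composition (2) with all $\|g_\ell\|\le C$, whatever its intermediate dimensions.*

The third assertion also holds for $W_2$, since $W_2\ge W_1$. The proof occupies the rest of this section.

### 2.2 The obstruction at a single scale

Fix $k\ge1$ and $A\ge1$. Given $K_1,\dots,K_k\ge1$ and $b\in(0,1)$, put

$$
r_0=1,\qquad r_\ell=\frac{b\,r_{\ell-1}}{K_\ell},\qquad \zeta=b^2r_k. \tag{4}
$$

The following definition describes a magnified composition whose layers are all nearly affine.

**Definition 2.1.** A *local system* consists of $A$-Lipschitz maps $Y_0,\dots,Y_k$ from $[0,1]$ to Euclidean spaces, together with $Y_{-1}=0$, satisfying two conditions.

(a) For each $\ell$ there are real vectors $c_\ell,v_\ell$ and a finite complex vector measure $Q_\ell$, with $Q_0=0$, such that for all $u$

$$
\Big|Y_\ell(u)-c_\ell-uv_\ell-\operatorname{Re}\int e^{\mathrm i\omega\cdot Y_{\ell-1}(u)}\,dQ_\ell(\omega)\Big|\le\zeta,
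$$

where $|v_\ell|\le A$ and $\int|\omega|\,d|Q_\ell|\le Ab$.

(b) The map $Y_k$ has coordinates $x,o_0,\dots,o_k$ such that $|x(1)-x(0)|\ge1/A$ and $|o_a-br_k\sin\theta_{k,a}|\le\zeta$, where

$$
\theta_{\ell,0}=\frac{x}{r_\ell},\qquad \theta_{\ell,a}=\frac{x}{r_\ell}+K_\ell\sin\theta_{\ell-1,a-1}\quad(1\le a\le\ell). \tag{5}
$$

We will show that no local system exists for suitable $K_\ell$ and small $b$. The number $b$ is always chosen last. Constants in $O(\cdot)$ may depend on numbers fixed before $b$, but never on the system or its dimensions.

Write $\Delta_hf(u)=f(u+h)-f(u)$ for $0\le u\le u+h\le1$. Let $\alpha$ be the $x$-coordinate of $v_k$, and put $v_{-1}=0$.

**Lemma 2.1 (Increments).** *Fix $t>0$. For small $b$, every local system satisfies $1/(2A)\le|\alpha|\le A$ and $x(u)=x(0)+\alpha u+O(b)$. For $h\ge tr_k$,*

$$
\Delta_hY_\ell(u)=hv_\ell+\operatorname{Re}\int e^{\mathrm i\omega\cdot Y_{\ell-1}(u)}\big(e^{\mathrm ih\omega\cdot v_{\ell-1}}-1\big)\,dQ_\ell(\omega)+O(b^2h). \tag{6}
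$$

*For $h=tr_\ell$,*

$$
\big|\Delta_h\sin\theta_{\ell,a}-\alpha t\cos\theta_{\ell,a}\big|\le A^2t^2. \tag{7}
$$

*Proof.* Condition (a) and the Lipschitz bound give, for every $h$,

$$
|\Delta_hY_\ell-hv_\ell|\le A^2bh+2\zeta. \tag{8}
$$

Together with (b), this proves the claims about $\alpha$ and $x$.

If $h\ge tr_k$, then $\zeta=O(b^2h)$. Take the increment of (a) and replace $\Delta_hY_{\ell-1}$ by $hv_{\ell-1}$ in the exponent. By (8), this costs $O(bh)\int|\omega|\,d|Q_\ell|=O(b^2h)$, which proves (6).

Since $K_\ell/r_{\ell-1}=b/r_\ell$, induction on $\ell$ in (5) gives $\Delta_h\theta_{\ell,a}=(\alpha+O(b))h/r_\ell$ for $h\ge tr_k$. For $h=tr_\ell$, Taylor's formula now bounds the left side of (7) by $A^2t^2/2+O(b)$. ∎

Formula (6) says that the increments of one layer are determined by phases of the preceding layers. We need a finite version of this statement.

A *probe of level $\ell$ and size $M$*, for an integer $M\ge1$, is a set of at most $M$ vectors $\omega$ with $|\omega|\le M/r_\ell$ in the space where $Y_{\ell-1}$ takes values. Two points $u,u'$ are *alike* if $\omega\cdot Y_{\ell-1}(u)$ and $\omega\cdot Y_{\ell-1}(u')$ are within $1/M$ modulo $2\pi$ for every $\omega$ in the probe. At level $0$, all points are alike.

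**Lemma 2.2 (Probes determine increments).** *For $L\ge1$ and $\eta\in(0,1)$ there is $M=M(A,L,\eta)$ such that the following holds for small $b$. Take a local system, a level $\ell$, and at most $L$ pairs $(w,h)$ with*

$$
h\ge r_\ell/L,\qquad |w|\,bh\le L.
$$

*There are a probe of level $\ell$ and size $M$, and a set $E\subset[0,1]$ of measure at least $1-\eta$, such that every pair satisfies*

$$
|w\cdot\Delta_hY_\ell(u)-w\cdot\Delta_hY_\ell(u')|\le1/L
$$

*whenever $u,u'\in E\cap[0,1-h]$ are alike.*

The proof is in Appendix A. We can now remove the layers one at a time.

**Proposition 2.2 (No local system).** *For all $k$ and $A$ there are $K_1,\dots,K_k\ge1$ and $b_0>0$ such that no local system exists when $b\le b_0$.*

*Proof.* Put

$$
\eta_\ell=\frac{6^{-\ell}}2,\qquad \delta(N)=\frac1{400AN^8}.
$$

We prove the following statement for $\ell=k,\dots,0$.

> $(H_\ell)$ There are a probe of level $\ell$ and size $M_\ell$, and a set $E_\ell\subset[0,1]$ of measure at least $1-\eta_\ell$, with this property. If the points of $U\subset E_\ell$ are pairwise alike and $0\le a\le\ell$, then $\theta_{\ell,a}(U)$ is covered modulo $2\pi$ by $N_\ell$ arcs of length $\delta(N_\ell)$.

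The constants are chosen in the order

$$
N_k,\ M_k;\quad N_{k-1},\ K_k,\ M_{k-1};\quad\dots;\quad N_0,\ K_1,\ M_0;\quad b_0.
$$

Each depends only on $k$, $A$ and its predecessors.

*Initial step.* Put $N_k=2$. Take $L\ge\max(k+1,2/\eta_k)$ and $h=r_k/L$. Let $w_a$ select the coordinate $o_a$ and divide it by $bh$. By (b) and (7),

$$
|w_a\cdot\Delta_hY_k-\alpha\cos\theta_{k,a}|\le A^2/L+O(b).
$$

Apply Lemma 2.2 to the pairs $(w_a,h)$ with $\eta=\eta_k/2$. Remove $(1-h,1]$ from the resulting set to obtain $E_k$. On pairwise alike points of $E_k$, the function $\cos\theta_{k,a}$ varies by at most $8A^3/L$.

We use the following elementary fact:

$$
\text{if $\cos\theta$ lies in an interval of length $d$, then $\theta$ lies in two arcs of length $3\sqrt d$.} \tag{9}
$$

It follows from $\cos\theta-\cos\theta'\ge2(\theta'-\theta)^2/\pi^2$ for $0\le\theta\le\theta'\le\pi$. Hence $(H_k)$ holds once $L$ is large enough in terms of $k$ and $A$.

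*Inductive step.* Assume $(H_\ell)$ with $\ell\ge1$. Abbreviate its data to $N,M,\eta,E$, put $\delta=\delta(N)$, and call its probe the old probe. Set

$$
N_{\ell-1}=16N^4(13M)^M.
$$

Choose $d>0$ with $6A\sqrt{d/\delta}\le\delta(N_{\ell-1})$, and then an integer $\Lambda\ge\max(28/d,1/\eta)$. Set

$$
K_\ell=\Lambda^2,\qquad h_q=\frac{q\delta\,r_{\ell-1}}{AK_\ell}\quad(1\le q\le\Lambda).
$$

Then $h_q\le\eta$, and by (4) every $\omega$ in the old probe satisfies $|\omega|\,bh_q\le M\Lambda$. Apply Lemma 2.2 at level $\ell-1$ to all pairs $(\omega,h_q)$, with this $\eta$ and with $L=\max(2M\Lambda,AK_\ell/\delta)$. It gives $M_{\ell-1}$, a new probe and a set $E'$.

Let $E_{\ell-1}$ consist of those $u\in E\cap E'$ for which $u+h_q\in E$ for at least half of the indices $q$. For each $q$, the condition $u+h_q\in E$ fails on measure at most $2\eta$. By Markov's inequality, the complement of $E_{\ell-1}$ has measure at most $\eta+\eta+4\eta=\eta_{\ell-1}$.

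Let the points of $U\subset E_{\ell-1}$ be pairwise alike for the new probe. Divide the circle into $13M$ equal arcs, each shorter than $1/(2M)$. Split $U$ into at most $(13M)^M$ classes according to which arcs contain the old phases $\omega\cdot Y_{\ell-1}(u)$.

Fix a class $V$. Its points are pairwise alike for the old probe. For each $q$, so are the points of $(V+h_q)\cap E$, because the increments of their old phases differ by at most $1/L\le1/(2M)$. Thus $(H_\ell)$ applies to both sets.

Fix $a\le\ell-1$ and put

$$
\xi(u)=\frac{\alpha\delta}{A}\cos\theta_{\ell-1,a}(u),\qquad\text{so that }|\xi|\le\delta.
$$

The term $x/r_\ell$ cancels in

$$
\theta_{\ell,a+1}-\theta_{\ell,0}=K_\ell\sin\theta_{\ell-1,a}.
$$

Therefore (7), with $t=q\delta/(AK_\ell)$, gives

$$
\big|\Delta_{h_q}(\theta_{\ell,a+1}-\theta_{\ell,0})(u)-q\xi(u)\big|\le q^2\delta^2/K_\ell\le\delta.
$$

This increment is a signed sum of four phases, each confined by $(H_\ell)$ to $N$ arcs of length $\delta$. Hence, for each $q$,

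$$
\{q\xi(u):u\in V,\ u+h_q\in E\}\ \text{ is covered modulo $2\pi$ by $N^4$ arcs of length $6\delta$.} \tag{10}
$$

We claim that $V$ does not contain $8N^4$ points whose $\xi$-values are pairwise more than $d$ apart. Suppose it does, and draw $q$ uniformly from $\{1,\dots,\Lambda\}$. In expectation, at least half of these points satisfy $u+h_q\in E$. So with probability at least $1/3$, at least $2N^4$ of them do. In that event, (10) gives two points whose difference $\beta=\xi(u)-\xi(u')$ satisfies

$$
q\beta\in2\pi\mathbb Z+[-6\delta,6\delta]. \tag{11}
$$

On the other hand, fix $\beta$ with $d<|\beta|\le2\delta$. The numbers $\beta,\dots,\Lambda\beta$ meet at most $\Lambda|\beta|/(2\pi)+2$ of the intervals in (11). Each interval contains at most $14\delta/|\beta|$ of them. Thus (11) has probability at most

$$
\frac{7\delta}{\pi}+\frac{28\delta}{\Lambda d}\le4\delta.
$$

There are fewer than $32N^8$ pairs, and $128N^8\delta<1/3$. This contradiction proves the claim.

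It follows that $\xi(V)$ is covered by $8N^4$ intervals of length $2d$. Hence $\cos\theta_{\ell-1,a}(V)$ is covered by $8N^4$ intervals of length $4A^2d/\delta$. Applying (9) and taking the union over the classes proves $(H_{\ell-1})$.

*Conclusion.* At level $0$ all points are alike, so $(H_0)$ applies to $U=E_0$. Put $\delta=\delta(N_0)$. Since $\theta_{0,0}(u)=x(0)+\alpha u+O(b)$, the values $\alpha u$ with $u\in E_0$ lie in $N_0$ arcs of length $2\delta$. One such arc accounts for a subset of $[0,1]$ of measure at most

$$
\Big(\frac{|\alpha|}{2\pi}+2\Big)\frac{2\delta}{|\alpha|}\le9A\delta.
$$

Thus $E_0$ has measure at most $9AN_0\delta<1/2$, contradicting $(H_0)$. ∎

### 2.3 Existence of deep distributions

A Barron function has a finite budget $\int|\omega|\,d|P|$ to divide among frequency bands. We repeat the oscillations in so many disjoint bands that one band must receive little of this budget. Pigeonholing over scales in this way is familiar from quantitative differentiation (Bates et al., 1999).

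Fix a smooth function $\chi$ with compact support in $(0,1)$ and $\chi=1$ on $[1/5,4/5]$. Write $\chi(t)=\int\hat\chi(\omega)e^{\mathrm i\omega t}\,d\omega$, and put

$$
c_\chi=\int(1+|\omega|)\,|\hat\chi(\omega)|\,d\omega\ge1,\qquad \kappa=\frac1{2(k+1)c_\chi}.
$$

For each $n\ge1$, apply Proposition 2.2 with $A=4^n$. Choose an integer $S_n$ so large that, with

$$
\lambda_n=2^{-n}/S_n,\qquad b_n=\kappa\lambda_n,
$$

the number $b_n$ is at most the resulting $b_0$. Define $r_{n,\ell}$ and $\zeta_n$ by (4), and note that $\zeta_n\le4^{-n}$.

Divide $[2^{-n},2^{-n+1}]$ into intervals $J_{n,1},\dots,J_{n,S_n}$ of length $\lambda_n$. Let $\chi_{n,s}$ be the affine copy of $\chi$ on $J_{n,s}$. Put $\rho_{n,s}=\lambda_n\zeta_n^{4s}$ and

$$
\psi_\ell(t)=\sum_{n\ge1}\sum_{s=1}^{S_n}b_n\,\rho_{n,s}\,r_{n,\ell}\;\chi_{n,s}(t)\,\sin\frac{t}{\rho_{n,s}r_{n,\ell}}. \tag{12}
$$

Since $\rho_{n,s}r_{n,\ell}\le\lambda_n\le1$, the Fourier transform of each summand has $L^1$ norm and first absolute moment at most $b_nc_\chi$. As $\sum_nS_nb_n=\kappa$, we obtain

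$$
\|\psi_\ell\|\le\frac1{2(k+1)},\qquad \|f_\ell\|\le1+\frac{\sqrt2\,(\ell+1)}{2(k+1)}\le2.
$$

From now on, $F$ is the map (3) built from (12).

**Proposition 2.3 (No shallow traversal).** *For every $C\ge1$ there is $\varepsilon=\varepsilon(k,C)>0$ such that no composition $G=g_k\circ\dots\circ g_1:\mathbb R\to\mathbb R^{k+2}$ with all $\|g_\ell\|\le C$ satisfies*

$$
G_0(0)\le0,\qquad G_0(1)\ge1,\qquad \sup_{u\in[0,1]}|G(u)-F(G_0(u))|\le\varepsilon.
$$

*Proof.* Take $n$ sufficiently large in terms of $k$ and $C$, and drop it from the subscripts. Put $\varepsilon=\zeta\rho_S$ and suppose that $G$ exists. Below, $C'$ denotes constants depending only on $k$ and $C$.

Let $y_0(u)=u$ and $y_\ell=g_\ell\circ y_{\ell-1}$. These maps are $C^k$-Lipschitz. Let $P_\ell$ be the measure representing $g_\ell$ in (1).

*Choice of a scale.* For each $s$, choose an interval $I_s\subset[0,1]$ on which $G_0$ passes from the left end to the right end of the middle fifth of $J_s$ without leaving that fifth. These intervals are disjoint. So are the bands

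$$
B_s=\{\omega:\ \zeta^2/\rho_s\le|\omega|<\zeta^{-2}/\rho_s\}.
$$

Hence some $s$ satisfies

$$
|I_s|+\sum_{\ell=1}^k\int_{B_s}|\omega|\,d|P_\ell|\le\frac{1+kC}{S}. \tag{13}
$$

Fix this $s$ and write $\rho=\rho_s$.

Cut $I_s$ into windows of length $\rho$ and one shorter remainder. On the remainder, $G_0$ changes by at most $C^k\rho\le\lambda/10$. Therefore some window $[u_0,u_0+\rho]\subset I_s$ satisfies

$$
\frac{G_0(u_0+\rho)-G_0(u_0)}{\rho}\ge\frac{\lambda}{10|I_s|}\ge\frac{2^{-n}}{10(1+kC)}\ge4^{-n}. \tag{14}
$$

*Magnification.* Split the integral defining $g_\ell$ into the frequencies below, inside and above $B_s$. Replace the low part by its first-order Taylor polynomial at $y_{\ell-1}(u_0)$. Along the window, this costs at most $C(\zeta^2/\rho)(C^k\rho)^2$. The high part is within $C\zeta^2\rho$ of a constant. Thus, on the window,

$$
y_\ell=\text{const}+T_\ell y_{\ell-1}+\operatorname{Re}\int_{B_s}e^{\mathrm i\omega\cdot y_{\ell-1}}\,dP_\ell(\omega)+e_\ell, \tag{15}
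$$

where $\|T_\ell\|\le C$ and $|e_\ell|\le C'\zeta^2\rho$. Define

$$
Y_\ell(u)=\rho^{-1}(y_0,\dots,y_\ell)(u_0+\rho u),\qquad u\in[0,1].
$$

Substituting (15) repeatedly into its own linear term gives a representation of $Y_\ell$ as in Definition 2.1(a). The rescaling multiplies frequencies by $\rho$ and amplitudes by $1/\rho$, so it preserves first moments. By (13),

$$
\int|\omega|\,d|Q_\ell|\le C'/S\le C'2^nb.
$$

The Lipschitz constants and the $|v_\ell|$ are at most $C'$, and the error is at most $C'\zeta^2$. For large $n$, condition (a) therefore holds with $A=4^n$.

*The outputs.* On the window, $G_0$ stays in the middle fifth of $J_s$. By induction on $\ell$, each $\tau_{\ell,a}(G_0)$ is within $b\rho\le\lambda/5$ of $G_0$. It therefore lies where $\chi_s=1$, and there

$$
\psi_\ell(t)=b\rho r_\ell\sin\big(t/(\rho r_\ell)\big).
$$

With $x(u)=G_0(u_0+\rho u)/\rho$, the quantities $\tau_{\ell,a}/(\rho r_\ell)$ are exactly the phases (5). Since $\varepsilon/\rho\le\zeta$, the hypothesis on $G$ and (14) give condition (b). We have constructed a local system, contrary to Proposition 2.2. ∎

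*Proof of Theorem 2.1.* The bound on $\|f_\ell\|$ was proved above.

1. Suppose every coordinate of $F$ were a composition of $k$ Barron functions on $[0,1]$. Running these compositions in parallel would give the same for $F$. This contradicts Proposition 2.3, since $F_0(u)=u$.

2. Suppose $G_*\mu=\nu$. By Proposition 2.1, $G=F\circ G_0$ on the support of $\mu$, and this support contains points $z,z'$ with $G_0(z)\le0$ and $G_0(z')\ge1$. By convexity, it contains the segment between them. On $[0,1]$, the map $u\mapsto G(z+u(z'-z))$ is a composition of $k$ Barron functions with finite constants. This contradicts Proposition 2.3.

3. Let $p=\min\{\gamma((-\infty,-1]),\gamma([2,\infty))\}$. Let $Z$ be the intersection of the support of $\mu$ with a closed ball of radius $R\ge1$, chosen so that $\mu(Z)\ge1-p/4$. This set is compact and convex. Put $\varepsilon=\varepsilon(k,2RC)$, assuming without loss of generality that $C\ge1$.

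   The function $D(y)=|y-F(y_0)|$ is $L$-Lipschitz with $L=1+2^{k+1}$, and it vanishes $\nu$-almost everywhere. Hence
   $$\int D\circ G\,d\mu\le L\,W_1(G_*\mu,\nu).$$
   By compactness, all balls of radius $\varepsilon/(2LC^k)$ centred in $Z$ have $\mu$-mass at least some $m_0>0$. If $D(G(z))>\varepsilon$ at some $z\in Z$, the integral is therefore at least $\varepsilon m_0/2$.

   Suppose $W_1(G_*\mu,\nu)<w:=\min\{\varepsilon m_0/(2L),\,p/2\}$. Then $D\circ G\le\varepsilon$ on $Z$. Markov's inequality for an optimal coupling shows that $\{G_0\le0\}$ and $\{G_0\ge1\}$ each have mass at least $p/2$, so both meet $Z$. Restricting $G$ to a segment in $Z$ joining them contradicts Proposition 2.3. ∎

For given $\mu$ and $C$, the proof of the third assertion uses only one value of $n$ in (12). Keeping only those terms gives a separation with smooth targets.

**Corollary 2.1 (Smooth targets).** *For every $k$, every $\mu$ with convex support and every $C$, there are $C^\infty$ functions $f_0,\dots,f_k$ with $\|f_\ell\|\le2$ such that*

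$$
\inf\Big\{W_1\big((g_k\circ\dots\circ g_1)_*\mu,\ (f_k\circ\dots\circ f_0)_*\gamma\big):\ \|g_\ell\|\le C\text{ for all }\ell\Big\}>0.
$$

Removing one layer can thus force the constants above any prescribed function of the dimension, including any exponential.

## 3 An example

The scales in (12) are far below floating-point precision, so we illustrate the role of automorphisms analytically. The following example shows that a hierarchy for functions does not by itself give one for distributions.

**Proposition 3.1 (An automorphism can remove depth).** *For every $k\ge2$ there is a generator that does not have depth at most $k-1$, but whose output law is produced by one Barron function from the same latent law.*

*Proof.* Let $x\sim\gamma$, and let $z$ be independent of $x$ and uniform on $[0,1]^{k+1}$. With $F$ as in Theorem 2.1, put

$$
H(x,z)=\Big(x,\ \big(\cos(2\pi z_a+F_a(x)),\ \sin(2\pi z_a+F_a(x))\big)_{a=1}^{k+1}\Big).
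$$

The function $\psi_k$ is $1/4$-Lipschitz and supported in $[0,1]$, so $|F_a|\le1/4$ for $a\ge1$. Taking arcsines therefore recovers $F(x)$ from $H(x,0)$. For $x\in[0,1]$, this recovery can be done by a smooth compactly supported map, which is Barron. If $H$ had depth at most $k-1$, then $F$ would be a composition of $k$ Barron functions on $[0,1]$, contrary to Theorem 2.1.

Now let $\varphi$ fix $x$ and send $z_a$ to $z_a-F_a(x)/(2\pi)$ modulo $1$. This is an automorphism of the latent probability space, and

$$
H\circ\varphi(x,z)=\big(x,(\cos2\pi z_a,\sin2\pi z_a)_a\big)
$$

is a single Barron function. ∎

In this example each phase has a latent coordinate of its own, which absorbs the modulation. In (3), all phases share one coordinate, so their differences cannot be absorbed.

## 4 Discussion and future work

We have shown that each additional Barron function enlarges both the class of functions and the class of distributions that can be expressed. This answers the two questions of Lee et al. (2017) in the sense of their own separation theorem, which concerns the Barron constants of exact representations.

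The effect of a single modulation is classical. A nonlinear phase makes the Fourier norm of $e^{\mathrm iK\theta}$ grow with $K$ (Beurling and Helson, 1953; Kahane, 1970). Our argument iterates this effect through arbitrarily many layers, under an unknown reparametrization.

Some restriction on the latent law is necessary, since for $\mu=\nu$ the identity is a generator. Convex support covers Gaussian laws, uniform laws on cubes and balls, and all other log-concave laws.

The main limitation is quantitative. The induction takes an exponential at each level, so the Wasserstein gap it gives is extremely small. We prove no lower bound on network size at inverse-polynomial accuracy, and such a statement is not settled here even for $k=1$. At larger depths it may be much harder: for functions, Vardi and Shamir (2020) connect separations with polynomially bounded weights to open problems on threshold circuits.

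## A Background

All vector norms are Euclidean, and $|P|$ is the corresponding total variation measure. The distance $W_1$ is the least expected distance over all couplings.

We use four immediate consequences of (1):

- If $\|g\|\le C$, then $g$ is $C$-Lipschitz.
- The restriction $u\mapsto g(z+uv)$ has constant at most $C|v|$.
- Finitely many Barron functions run in parallel form a Barron function.
- Smooth compactly supported functions are Barron.

Lee et al. (2017) work coordinatewise on a bounded set $B$. They require $P$ to have a density, omit the linear term, and use $\sup_{y\in B}|\omega\cdot y|$ in place of $|\omega|$. Projecting the frequencies onto the span of $B$, where these two norms are equivalent, shows that each of their Barron functions agrees on $B$ with one of ours. Our lower bounds therefore apply to their class.

Conversely, multiplying $f_\ell$ by a smooth cutoff equal to $1$ on $B$ gives a function whose Fourier transform is integrable and has finite first moment. So $f_\ell$ is Barron in their sense, with a constant depending only on $k$ and $B$.

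We finish with the deferred proof. It uses Maurey's sampling argument, as in Barron (1993).

*Proof of Lemma 2.2.* Fix one pair $(w,h)$. By (6),

$$
w\cdot\Delta_hY_\ell(u)=h\,w\cdot v_\ell+\operatorname{Re}\int e^{\mathrm i\omega\cdot Y_{\ell-1}(u)}\,d\sigma(\omega)+O(b),
$$

where $d\sigma=(e^{\mathrm ih\omega\cdot v_{\ell-1}}-1)\,w\cdot dQ_\ell$. The total variation of $\sigma$ is at most $|w|hA\cdot Ab\le A^2L$. Its part outside the ball $|\omega|\le16AL^3/r_\ell$ has total variation at most

$$
2|w|\cdot\frac{Ab\,r_\ell}{16AL^3}\le\frac1{8L}.
$$

Let $\sigma_0$ be the part inside the ball and $m$ its total variation. If $m=0$, this pair needs no frequencies. Otherwise write $d\sigma_0=\phi\,d|\sigma_0|$ with $|\phi|=1$. Draw $n=\lceil64A^4L^5/\eta\rceil$ independent frequencies from $|\sigma_0|/m$. For every $u$, the sum

$$
\frac mn\sum_{j=1}^n\phi(\omega_j)\,e^{\mathrm i\omega_j\cdot Y_{\ell-1}(u)}
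$$

is an unbiased estimate of the integral against $\sigma_0$, with variance at most $A^4L^2/n$. Some draw therefore has mean squared error at most $A^4L^2/n$ on $[0,1]$. By Chebyshev's inequality, its error is at most $1/(8L)$ outside a set of measure $\eta/L$.

Do this for every pair. Let the probe consist of all sampled frequencies, and let $E$ be the complement of the exceptional sets. Choose an integer

$$
M\ge\max(Ln,\ 16AL^3,\ 4A^2L^2).
$$

At two alike points, the values of each sampled sum differ by at most $A^2L/M\le1/(4L)$. For alike $u,u'\in E\cap[0,1-h]$, the total difference is thus at most

$$
2\Big(\frac1{8L}+\frac1{8L}\Big)+\frac1{4L}+O(b),
$$

which is at most $1/L$ for small $b$. ∎
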